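# How Many Facets Can a Polytope with Integral Circuit Walks Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgwardt and Viss classified integral polyhedra by the points that their circuit walks visit, and showed that total unimodularity makes all of these points integral. We ask how complicated a polytope with only integral circuit walks can be. We prove that in dimension $n$ it has fewer than $6\cdot 2^n$ facets, regardless of its size. The cross-polytope shows that this is optimal up to the constant. We also prove that only finitely many normal fans occur in each dimension, up to linear equivalence, and that linear programming over these polytopes is strongly polynomial. In the plane we give a complete classification: besides the totally unimodular polygons, there is one family of octagons and one family of dodecagons. The proofs use only that the circuit walks visit finitely many points.

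## 1 Introduction

Circuit walks were introduced as a relaxation of the edge walks of the simplex method [2]. They may pass through the interior of a polyhedron, and they are now known to connect any two vertices in polynomially many steps [13]. The price is that a walk can stop at points that are not vertices. In combinatorial optimization one would like these points at least to be integral.

We fix some notation. Throughout, $P=\{x\in\mathbb R^n : Bx\le d\}$ is a full-dimensional polytope with rational data. Redundant inequalities are allowed. We regard the nonzero *rows* of $B$ as linear functionals, and proportional rows count as the same row. Thus $P$ has at most twice as many facets as rows. A *circuit* is a nonzero vector on which $n-1$ linearly independent rows vanish. Up to scaling, this is the usual definition [4, Lemma 1].

**Definition 1.** A *step* from $y\in P$ along a circuit $g$ leads to $y+\alpha g$, where $\alpha>0$ is maximal subject to $y+\alpha g\in P$. A *circuit walk* is a sequence of steps from a vertex to a vertex. Let $R(P)$ be the set of points visited by circuit walks. The polytope is **ICW** if $R(P)\subseteq\mathbb Z^n$, and **FCW** if $R(P)$ is finite.

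The class ICW is a level of the hierarchy of Borgwardt and Viss [4], and FCW is its affinely invariant version. Every ICW polytope is FCW. Conversely, $R(P)$ consists of rational points, so every FCW polytope has an ICW dilate.

It is shown in [4] that integral polytopes defined by totally unimodular (TU) matrices are ICW. Two octagons in that paper show that the converse fails. This suggests our question: *which shapes can an ICW polytope have, and in particular, how many facets?* Integrality of the vertices imposes no bound, even in the plane. We show that integrality of the circuit walks does.

Facet bounds are known for two subclasses. A TU polytope has at most $n(n+1)$ facets, by a theorem of Heller [10]. A 2-level polytope has at most $2^n$ facets, by a theorem of Gouveia, Parrilo and Thomas [9]. We know of no earlier bound for all ICW polytopes, even for $n=2$. The structural results in [4], and their later use in [3], concern simple polytopes whose circuit walks are all edge walks. The Hoffman–Kruskal theorem and its fractional extension [6, Theorems 3.5 and 3.8] derive structure from integrality, but they quantify over all right-hand sides. Here there is one right-hand side, and only the points reachable from its vertices are constrained.

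### Outline

Section 2 states the results. In Section 3 we classify the FCW polygons (Theorem 1), using a theorem of Gardner and Gritzmann from discrete tomography. In Section 4 we show that the most complicated of these polygons occur in higher dimensions only as direct factors (Theorem 2). Section 5 proves the facet bound (Theorem 3). Section 6 treats normal fans and linear programming (Theorem 4 and Corollary 1).

## 2 Results

### 2.1 Polygons

**Theorem 1.** *A rational polygon, given by a minimal representation, has an ICW dilate if and only if it is affinely equivalent to one of the following:*

*a) a polygon with at most three edge directions;*

*b) an octagon $\{|x|\le a,\ |y|\le b,\ |x|+|y|\le c\}$ with rational $a,b,c$;*

*c) an equiangular dodecagon in which alternate sides have equal length.*

*In particular, an ICW polygon has $3$, $4$, $5$, $6$, $8$ or $12$ sides.*

The polygons in a) are those with a TU description in suitable coordinates. Both octagons of [4] belong to b).

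### 2.2 The Number of Facets

A *section* of $P$ is obtained by choosing $y\in R(P)$ and fixing some of the rows at their values on $y$. The rows of a section are the nonzero restrictions of all rows of $P$ to its direction space. Every face is a section.

We call a polytope *harmonic* if each of its two-dimensional sections has at most four rows. The name comes from Lemma 2 below: four such rows always have harmonic cross ratio.

**Theorem 2.** *Every FCW polytope is affinely equivalent to a product $S_1\times\dots\times S_k\times Q$, with $k\ge0$, whose rows are the rows of its factors. Each $S_i$ is a polygon with five or six rows, and $Q$ is harmonic, possibly a point. For a minimal representation, the $S_i$ are dodecagons.*

So a two-dimensional face with more than eight sides is always a direct factor. This reduction leads to our main result.

**Theorem 3.** *An $n$-dimensional FCW polytope, and hence every $n$-dimensional ICW polytope, has fewer than $3\cdot2^n$ rows and fewer than $6\cdot 2^n$ facets.*

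The order of growth is optimal. Suppose that each row takes only two values on the vertices, as in a minimal representation of a 2-level polytope. Let $g$ be a feasible circuit at a vertex $v$. Each row vanishing on $g$ is maximal or minimal at $v$, so the section that these rows define is a face. Hence the step follows an edge. In particular, the cross-polytope is ICW, and it has $2^n$ facets.

### 2.3 Normal Fans and Linear Programming

Theorem 3 leaves finitely many combinatorial types in each dimension. The directions of the facets are rigid as well.

**Theorem 4.** *In each dimension, FCW polytopes have only finitely many normal fans up to linear equivalence. More precisely, after a rational change of coordinates and a positive scaling of the inequalities, all entries of $B$ lie in $\{0,\pm1,\pm2\}$.*

The entry $2$ cannot be avoided. A dodecagon from Theorem 1 has six rows, whereas $\{0,\pm1\}^2$ provides only four.

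The coordinates in Theorem 4 need not be known in order to exploit them.

**Corollary 1.** *There is a strongly polynomial algorithm that maximizes a linear function over $P$, given $B$, $d$ and the promise that $P$ is FCW.*

We do not claim that the constant in Theorem 3 is optimal. We also do not know whether ICW polytopes, like TU polytopes, have polynomially bounded combinatorial diameter.

## 3 Proof of Theorem 1

### 3.1 Marked Polytopes

We work in a class that is closed under taking sections. A *marked polytope* consists of:

- a rational polytope $X$;
- a finite set of rational rows on its direction space $\operatorname{lin}X$, including all facet normals;
- a finite set $R\subseteq X$ of rational *marked points* that contains the vertices and is closed under steps.

From a point that is not a vertex, a step along an edge direction of its minimal face leads to a smaller face. So every sequence of steps can be continued to a vertex. It follows that $R(P)$ is closed under steps, and an FCW polytope is marked by $R(P)$.

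Sections of a marked polytope are taken through marked points. If $Y$ is such a section, then $\operatorname{lin}Y$ is the common kernel of the rows that are constant on $Y$. Hence steps in $Y$ are steps in $X$. From a marked point of $Y$ we can reach a vertex of $Y$, and then all of its vertices. Thus **every section $Y$ is a marked polytope**, with marked set $R\cap Y$.

The *levels* of a row $b$ are its values on $R$. A *unit* is a segment between consecutive marked points on an edge. For a vertex $v$, let $E(v)$ be the set of units at $v$, regarded as vectors pointing away from $v$.

**Lemma 1.** *On a unit, each row is constant or runs between two consecutive levels. Consequently, each row takes at most one positive value and at most one negative value on $E(v)$.*

*Proof.* Suppose that a level $\beta$ of $b$ lies strictly between the values of $b$ at the ends of a unit. The point of the unit at level $\beta$ is a vertex of the section $X\cap\{b=\beta\}$. It is therefore marked, a contradiction. ∎

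### 3.2 Marked Polygons

All angles are measured in degrees. We use the following result.

**Proposition 1** (Gardner and Gritzmann [7, Lemmas 3.8, 3.9 and Theorem 3.10]). *Let four concurrent lines in the Euclidean plane form consecutive angles $\gamma_1,\dots,\gamma_4\in\mathbb Q$ with sum $180$. If their cross ratio is rational, then up to a cyclic shift $(\gamma_1,\dots,\gamma_4)$ is one of*
$$(\alpha,\alpha,90-\alpha,90-\alpha),\quad(45,15,45,75),\quad(30,60,30,60),\quad(30,30,30,90),\quad(30,15,30,105).$$

The original list is reproduced in [11, Theorem 4.3]. An entry $(k_1,k_2,k_3,k_4)$ with modulus $m$ corresponds to the angles $\frac{180}{m}(k_1-k_3,\,k_3,\,k_2-k_3,\,m-k_4)$.

The first part of the next proof adapts the argument by which Gardner and McMullen [8] relate X-ray directions to affinely regular polygons.

**Lemma 2.** *Let $S$ be a marked polygon with $r\ge4$ rows. In suitable affine coordinates, one of the following holds.*

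*(H) We have $r=4$, the rows are $x$, $y$, $x+y$, $x-y$, and $S$ is symmetric in both coordinate axes.*

*(G) We have $r\in\{5,6\}$, the angles between rows are multiples of $30$, and $S$ is a regular hexagon or an equiangular dodecagon with alternate sides equal.*

*Proof.* Let $\varepsilon_0,\dots,\varepsilon_{N-1}$ be the units of $S$, taken as vectors in cyclic order. Represent $\varepsilon_k$ on a circle by the arc of length $360/N$ centered at $\varphi_k=360k/N$. Then edges of $S$ correspond to arcs, and vertices to points.

Fix a row $b$. By Lemma 1, the two boundary paths from its minimal face to its maximal face have the same number of units and the same sequence of $b$-increments. So these two faces have antipodal midpoints $\theta_b$ and $\theta_b+180$ on the circle. Moreover, the reflection $\varphi\mapsto2\theta_b-\varphi$ permutes the units and reverses the sign of $b(\varepsilon_k)$.

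For an arbitrary functional $c$, put
$$\hat c=\sum_k c(\varepsilon_k)(\cos\varphi_k,\sin\varphi_k).$$
The linear map $c\mapsto\hat c$ is injective. Indeed, for $c\ne0$ the numbers $c(\varepsilon_k)$ have sum zero and are positive exactly on a cyclic interval of indices. Choose $\psi,\kappa$ such that $\cos(\varphi_k-\psi)-\kappa$ is positive on this interval and negative elsewhere. Then $\sum_k c(\varepsilon_k)\cos(\varphi_k-\psi)>0$.

We use this map to put a Euclidean structure on the functionals, and hence on the plane. For a row $b$, the reflection property shows that $\hat b$ is perpendicular to $(\cos\theta_b,\sin\theta_b)$. So the angle between rows $b$ and $b'$ is $\theta_b-\theta_{b'}$ modulo $180$. These angles are rational. The cross ratios of the rows are rational too, so Proposition 1 applies to any four rows.

List the $2r$ midpoints in cyclic order as $\theta_1,\dots,\theta_{2r}$. Let the corresponding faces $F_j$ occupy the arcs $[\theta_j-a_j,\theta_j+a_j]$, where $a_j\ge0$. Every edge occurs among the $F_j$, so
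$$a_j+a_{j+1}=\theta_{j+1}-\theta_j.\tag{1}$$
Let $\sigma_j$ be the reflection about $\theta_j$. If it maps a unit $\varepsilon$ of $F_i$ to a unit $\varepsilon'$ of $F_{i'}$, then
$$\|\varepsilon\|\,|\sin(\theta_i-\theta_j)|=\|\varepsilon'\|\,|\sin(\theta_{i'}-\theta_j)|.\tag{2}$$
In particular, if $\sigma_j$ permutes the arcs of the edges, then it preserves edge lengths, and $S$ has the corresponding mirror symmetry.

*Case $r\ge5$.* In every pattern of Proposition 1, opposite angles add up to a multiple of $30$. Apply this to $\theta_1,\theta_2,\theta_3,\theta_4$ and to $\theta_1,\theta_2,\theta_3,\theta_5$. It follows that $\theta_5-\theta_4$ is a multiple of $30$. The same holds for every consecutive difference, so $r\le6$.

If $r=6$, then (1) shows that the $a_j$ alternate. If $r=5$, the differences are $60,30,30,30,30$, repeated twice. Then (1) forces the $a_j$ to be $30,30,0,30,0$, repeated twice. In both cases every $\sigma_j$ permutes the arcs of the edges. The resulting symmetries generate a dihedral group of order $12$, which gives (G).

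*Case $r=4$.* Summing (1) over odd $j$ and over even $j$ shows that opposite angles add up to $90$. Only the first two patterns remain.

In the first pattern, (1) gives $a_{2+i}=a_{2-i}$ and $a_{4+i}=a_{4-i}$. So $\sigma_2$ and $\sigma_4$ yield two perpendicular mirror symmetries. Rescaling one axis gives (H).

In the second pattern, we may take $(\theta_1,\dots,\theta_4)=(0,45,60,105)$. By (1), for some $s\in[0,15]$,
$$(a_1,a_2,a_3,a_4)=(45-s,\ s,\ 15-s,\ 30+s),\qquad a_{j+4}=a_j.$$
Choose $\varphi\in(90,105)$ in the interior of the arc of a unit, and consider
$$\varphi\xrightarrow{\ \sigma_1\ }-\varphi\xrightarrow{\ \sigma_2\ }90+\varphi\xrightarrow{\ \sigma_4\ }120-\varphi\xrightarrow{\ \sigma_3\ }\varphi .$$
The four points lie in the arcs of $F_4,F_8,F_5,F_1$, respectively. By (2), the first and third reflections preserve the length of the unit. The second and fourth each multiply it by $\sin60/\sin45$. The product is $3/2\ne1$, a contradiction. ∎

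We record three consequences.

- A marked triangle has three rows, and a marked quadrilateral has at most four.
- In case (H), the cross ratio of the rows, in any order, is $-1$, $2$ or $1/2$.
- In case (G), any five rows determine the Euclidean structure up to scale.

For the last statement, take five lines at multiples of $30$. Exactly one of them can be deleted to leave the pattern $(30,60,30,60)$. The cross ratio distinguishes this pattern from the others that occur, namely $(30,30,30,90)$ and $(30,30,60,60)$. Together with the cyclic order, this determines all the angles.

*Proof of Theorem 1.* In a minimal representation every row is an edge normal, so necessity follows from Lemma 2. For sufficiency we show that $R(P)$ is finite.

In case a), the rows are among $x,y,x+y$ in suitable rational coordinates. This system is TU, so [4, Theorem 3] applies to an integral dilate.

In case b), dilate so that $a,b,c$ are even integers. Let $R$ consist of the boundary points with two even coordinates, together with all integer points on the four diagonal sides. It contains the vertices, and $x\pm y$ is even on $R$. A step parallel to an axis leads to a vertex or to a mirror image of its starting point. A diagonal step preserves one of the even numbers $x\pm y$, so it also ends in $R$. Hence $R(P)\subseteq R$.

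In case c), each circuit is perpendicular to a mirror of $P$. A step from a vertex therefore ends at its mirror image, which is a vertex. ∎

## 4 Proof of Theorem 2

The main work takes place in dimension three.

**Lemma 3.** *Let a row $b$ of a three-dimensional marked polytope attain its maximum on a vertex or an edge. Then the section at its second-highest level has at most four vertices.*

*Proof.* The vertices of this section are the lower ends of the units that leave the top face.

Let $e\in E(v)$, and take two independent rows that vanish on $e$ and do not change sign on $E(v)$. At most one element of $E(v)$ lies outside both kernels. Indeed, by Lemma 1, two such elements would have the same values under both rows and so would differ by a multiple of $e$. But any three edge directions at a vertex of a three-dimensional polytope are independent.

Applying this to the two facets through $e$ shows that every vertex has degree at most four. If the top face is an edge, apply it to $b$ and one facet through that edge. Both endpoints then have degree three, so four units leave the edge. ∎

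**Lemma 4.** *Let $Z$ be a three-dimensional marked polytope, and let the row $z$ define a section of type (G). Then all other rows of $Z$ vanish on a common nonzero vector.*

*Proof.* We call $z$ the height. All two-dimensional horizontal sections have the same rows. Hence they are of type (G) for the same Euclidean structure. By Lemma 3, the top and bottom faces of $Z$ are among them.

A horizontal slice between consecutive levels is a Minkowski combination of the two adjacent sections. So every slice has sixfold dihedral symmetry about its center. Its outer unit normals $u_\varphi=(\cos\varphi,\sin\varphi)$ comprise one or both of the classes $\varphi\equiv0$ and $\varphi\equiv30\pmod{60}$. Every row other than $z$ has the form $\langle u_\varphi,x\rangle-sz$, with $\varphi$ a multiple of $30$. We call $\varphi$ its *angle* and $s$ its *slope*.

*Step 1: $Z$ is a prism.* Suppose that two consecutive horizontal sections are not translates. In the slices between them, the distance from the center to the six sides of some class then varies with height. After a shear, a rotation and a rescaling of $z$, there are six facets with angles $0,60,\dots,300$ and slope $1$.

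Let $F$ be the one with angle $0$. Write the directions in $F$ as $(x_1,x_2,z)=(1,T/\sqrt3,1)$, with $T=\infty$ for the horizontal direction. A row of angle $\varphi$ and slope $s$ vanishes on the following direction.

| $\varphi$ | $\pm30$ | $\pm60$ | $\pm120$ | $\pm150$ |
|---|---|---|---|---|
| $T$ | $\pm(2\sqrt3s-3)$ | $\pm(2s-1)$ | $\pm(2s+1)$ | $\pm(2\sqrt3s+3)$ |

The row $z$ and the other five facets give $F$ the five directions $T=\infty,\pm1,\pm3$. Thus $F$ has type (G). The values of $\sqrt3\tan(30k)$ are $0,\pm1,\pm3,\infty$. By uniqueness of the Euclidean structure, the only further possible circuit direction of $F$ is $T=0$. The edge directions of $F$ are $\{\pm1,\infty\}$, or $\{0,\pm3\}$, or all six.

The same restriction holds on each of the six facets, with angles measured relative to that facet. The table therefore gives, for every row other than $z$,
$$s=0\ \text{ if }\varphi\equiv30,\qquad s\in\{0,\pm1\}\ \text{ if }\varphi\equiv0\pmod{60}.\tag{3}$$

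A non-horizontal edge of $F$ is shared with a facet of angle $\pm30$ or $\pm60$. By (3), no such edge has $T=0$. Hence $F$ is a hexagon with edge directions $\pm1$ and $\infty$.

Just below its top edge, $F$ narrows with increasing height. Its boundary has $T=-1$ on the side where $x_2$ is larger, and $T=1$ on the other side. By the table, its neighbors there have angles $\pm60$ and slope $0$. The horizontal slices at these heights are therefore regular hexagons. The support numbers $h_\varphi$ of any regular hexagon satisfy
$$h_{180}=2(h_{60}+h_{-60})-3h_0 .$$
So the facet of angle $180$ at these heights has slope $-3$, contradicting (3).

Thus all horizontal slices are translates of one polygon $S$. The convex hull of the top and bottom faces has the same property and is contained in $Z$, so it equals $Z$. Let $g$ be the lateral direction of this prism.

*Step 2: all rows other than $z$ vanish on $g$.* Suppose that $b\neq z$ is a row with $b(g)\ne0$. It has at least three levels and is maximal on a vertex or an edge. By Lemma 3, its second-highest section $Y_b$ is a triangle or a quadrilateral. Distinct rows that vanish on $g$ restrict to distinct rows of $Y_b$.

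If the restriction of $b$ to $S$ is not an edge normal, then $b$ is maximal at a vertex of degree three. So $Y_b$ is a triangle. But the lateral facets and $z$ give it at least four rows, which is impossible.

Consequently, each row of $S$ that is not an edge normal comes from a row vanishing on $g$. The edge normals of $S$ do so as well. Hence $Y_b$ has at least five rows, again a contradiction. ∎

*Proof of Theorem 2.* Let $X$ be a marked polytope with a section $S$ of type (G). Put $L=\operatorname{lin}S$, and let $L'$ be the common kernel of the rows that do not vanish on $L$. Then $L\cap L'=\{0\}$. We show that $L+L'=\operatorname{lin}X$.

Let $K$ be the cone of feasible directions at a relative interior point of $S$. It is defined by rows that vanish on $L$. The kernels of all rows vanishing on $L$ cut $K/L$ into pointed cones, whose extreme rays span $(\operatorname{lin}X)/L$.

If $w$ represents such a ray, then $L+\mathbb Rw$ is the common kernel of a set of rows. These rows define a three-dimensional section containing $S$. By Lemma 4, $L+\mathbb Rw$ contains a nonzero vector of $L'$. Hence $w\in L+L'$, as required.

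Every row vanishes on $L$ or on $L'$. So $X$ is the product of $S$ and a section parallel to $L'$. We repeat the argument on this section until it is harmonic. In a minimal representation, the rows of each $S_i$ are edge normals, so $S_i$ is a dodecagon. ∎

## 5 Proof of Theorem 3

We count rows by grouping them into pencils through a fixed row, as in Kung's bounds for matroids without long lines [12]. In a matroid, any element can be contracted. Here a row can be fixed with the loss of only one dimension just when it has a section of codimension one. The next lemma supplies enough such rows.

A *pencil* is a two-dimensional space of functionals. It is *full* if it contains four rows. Note that sections of harmonic polytopes are harmonic.

**Lemma 5.** *In a harmonic marked polytope $X$, each pencil contains at most four rows. In a full pencil, at least two rows have a section of codimension one.*

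*Proof.* A basis of the pencil maps $X$ onto a polygon. If $\dim X\ge3$, this polygon is the union of the images of the facets, so some facet has a two-dimensional image. Continuing in this way, we find a two-dimensional face $G$ on which the pencil restricts injectively. This gives the first claim.

If the pencil is full, then $G$ has type (H). If $G$ has more than four vertices, every row of the pencil takes at least three values on them. Otherwise $G$ is a parallelogram, and the same is true of the two rows that are not edge normals. An intermediate level gives a section of codimension one. ∎

**Lemma 6.** *In an $n$-dimensional harmonic marked polytope, each row $b$ lies in at most $\binom n2$ full pencils.*

*Proof.* Modulo $b$, the full pencils through $b$ become distinct lines in a space of dimension $n-1$. They represent a simple matroid $M$ of rank at most $n-1$. We show that $M$ has no $U_{2,4}$ minor.

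Suppose that contracting an independent set $I$ turns four pencils $W_1,\dots,W_4$ into $U_{2,4}$. Treat the pencils of $I$ one at a time. In each, use Lemma 5 to choose a row other than $b$, and pass to a section of codimension one for that row. Independence ensures that the remaining pencils of $I$ stay two-dimensional, and hence full. In the final section $Y$, the pencils $W_1,\dots,W_4$ are distinct and full, and they span a three-dimensional space $U$.

View $U$ as a projective plane. Choose affine coordinates in which $b$ is the vertical point at infinity and the pencils are vertical lines with abscissas $x_1<x_2<x_3<x_4$. Each $W_j$ contains three further rows. Let $w_j>0$ be the distance between the highest and the lowest of these three points.

For each $i$, choose a row $b_i\neq b$ in $W_i$ that has a section of codimension one in $Y$. Restricting $U$ to this section is projection from the point $b_i$. The resulting pencil has at most four rows, one of which is $b$. So the nine finite points on the other three vertical lines lie on just three lines through $b_i$. Let $c_i>0$ be the difference between the largest and smallest slopes of these three lines. Then
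$$w_j=c_i\,|x_i-x_j|\qquad(i\ne j).$$
Hence $w_jc_j=c_ic_j|x_i-x_j|=w_ic_i$. Call this common value $\lambda$. We obtain
$$(x_3-x_1)(x_4-x_2)=\frac{\lambda^2}{c_1c_2c_3c_4}=(x_2-x_1)(x_4-x_3).$$
The left side is strictly larger than the right side, a contradiction.

By Tutte's theorems [15], a matroid without a $U_{2,4}$ minor is binary, and a binary matroid representable over $\mathbb R$ is regular. By Heller's theorem [10], a simple regular matroid of rank $r$ has at most $\binom{r+1}2$ elements. Applied to $M$, this gives the bound. ∎

*Proof of Theorem 3.* Let $X$ be an $n$-dimensional harmonic marked polytope, and write $h(X)$ for its number of rows. Choose a facet $F$ with row $b$. Two other rows restrict to the same row of $F$ exactly when they lie in a pencil with $b$. Such a pencil contains at most two rows besides $b$, unless it is full, in which case it contains three. By Lemma 6,
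$$h(X)\le1+2h(F)+\binom n2 .$$
A point has no rows, so induction gives
$$h(X)\le3\cdot2^n-\tfrac12(n^2+3n+6).$$

By Theorem 2, an arbitrary $n$-dimensional FCW polytope therefore has fewer than $6k+3\cdot2^{n-2k}\le3\cdot2^n$ rows. Each row defines at most two facets. ∎

## 6 Proofs of Theorem 4 and Corollary 1

Let $v$ be a vertex of a harmonic marked polytope. We study the matrix of values $b(e)$, where $b$ is a row and $e\in E(v)$. Two elements of $E(v)$ are *adjacent* if they span a two-dimensional face. At a simple vertex all pairs are adjacent. The first lemma deals with degenerate vertices.

**Lemma 7.** *If $b(e)$ and $b(e')$ are nonzero and have different absolute values, then they have opposite signs, and $e,e'$ are adjacent.*

*Proof.* The signs are opposite by Lemma 1. Write $b(e)=p$ and $b(e')=-q$, with $p,q>0$ and $p\ne q$. Suppose that a non-adjacent pair with these values exists, and choose one whose smallest common face has minimal dimension. We work in this face. Let $K$ be its cone at $v$, generated by $E\subseteq E(v)$. Then $\dim K\ge3$.

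By Lemma 1, each facet functional $s$ of $K$ can be scaled so that $s(E)\subseteq\{0,1\}$. The *support* of $f\in E$ is the set of these functionals with $s(f)=1$. Distinct elements of $E$ have incomparable supports. No facet contains both $e$ and $e'$, so their supports cover all facet functionals.

If $f,f'$ are adjacent with $b(f)=p$ and $b(f')=-q$, then their supports are disjoint. Otherwise, in the basis $f,f'$, their face would have the rows $(1,0),(0,1),(1,1),(p,-q)$. These have cross ratio $-q/p\notin\{-1,2,1/2\}$, contrary to Lemma 2.

We claim that $e'$ is the only element of $E$ on which $b$ is negative. Let $f'$ be another, so $b(f')=-q$. If $f'$ and $e$ lie on a common facet, then they are adjacent by minimality. The support of $f'$ is then contained in that of $e'$, which is impossible. So $s(f')=1=s(e')$ for every facet containing $e$, and $f'-e'$ is a multiple of $e$. Applying $b$ gives $f'=e'$, which proves the claim. By symmetry, $e$ is the only element on which $b$ is positive.

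Since $e$ and $e'$ are not adjacent, the cone $K_0=K\cap\ker b$ is generated by $E\setminus\{e,e'\}$. The two halves of $K$ are $K_0+\mathbb R_{\ge0}e$ and $K_0+\mathbb R_{\ge0}e'$.

Choose a facet $K_1$ of $K_0$. Then $K_1+\mathbb R_{\ge0}e$ and $K_1+\mathbb R_{\ge0}e'$ lie in facets of $K$, with functionals $s$ and $s'$. We have $s(e)=s'(e')=0$, and hence $s(e')=s'(e)=1$. Both functionals vanish on $K_1$ and equal $1$ on a generator of $K_0$ outside $K_1$. So they agree on $\ker b$. Evaluating them at $qe+pe'\in\ker b$ gives $p=q$, a contradiction. ∎

A *cycle* of length $k\ge2$ consists of distinct $e_1,\dots,e_k\in E(v)$ and rows $b_1,\dots,b_k$ such that $b_i(e_i)$ and $b_i(e_{i+1})$ are nonzero. Indices are cyclic, and rows may repeat. The *gain* of the cycle is
$$\prod_{i=1}^k\left|\frac{b_i(e_{i+1})}{b_i(e_i)}\right| .$$
It does not change when rows or edge vectors are rescaled.

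**Lemma 8.** *The gain of a cycle of length $k$ is $2^t$ for an integer $t$ with $|t|\le k-1$.*

*Proof.* First suppose that the cycle is *chordless*, meaning that $b_i(e_j)=0$ for $j\notin\{i,i+1\}$. We show by induction on $k$, over all harmonic marked polytopes, that the gain is $1/2$, $1$ or $2$.

If every factor equals $1$, we are done. Otherwise, by Lemma 7, we may assume that $b_1(e_1)=p>0>-q=b_1(e_2)$ and that $e_1,e_2$ are adjacent.

If $k=2$, consider the face spanned by $e_1,e_2$. Either $b_1$ and $b_2$ are proportional there, and the gain is $1$, or the gain is the absolute value of a cross ratio of its four rows. Lemma 2 gives the claim.

If $k\ge3$, pass to the section through $v$ on which $b_1$ is constant. The vectors $w=qe_1+pe_2$ and $e_3,\dots,e_k$ are edge directions of this section at $v$. We have $b_2(w)=p\,b_2(e_2)$ and $b_k(w)=q\,b_k(e_1)$. So these directions, with the rows $b_2,\dots,b_k$, form a chordless cycle of length $k-1$ with the same gain. This completes the induction.

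Now suppose that $b_i(e_j)\ne0$ for some $j\notin\{i,i+1\}$. Write
$$\frac{b_i(e_{i+1})}{b_i(e_i)}=\frac{b_i(e_j)}{b_i(e_i)}\cdot\frac{b_i(e_{i+1})}{b_i(e_j)} .$$
This splits the cycle into two shorter cycles whose lengths add up to $k+1$ and whose gains multiply to the original gain. A second induction on $k$ proves the lemma. ∎

It remains to turn this bound on cycles into a scaling. The same principle is used for circuit imbalances in [5].

*Proof of Theorem 4.* By Theorem 2 we may treat the factors separately. For a polygon of type (G), choose three edge normals at mutual angles of $60$ and scale them to $x,y,x+y$. The only other possible rows are $x-y$, $2x+y$ and $x+2y$.

For the harmonic factor, fix a vertex $v$. Consider the bipartite graph that joins a row $b$ to $e\in E(v)$ when $b(e)\ne0$. Rescale rows and edge vectors by positive rationals so that $|b(e)|=1$ on a spanning forest. By Lemma 8, every nonzero entry then has the form $\pm2^{a(b,e)}$ with $a(b,e)\in\mathbb Z$.

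Consider the inequalities
$$\tau_{e'}-\tau_e\le1+a(b,e)-a(b,e')\qquad\text{whenever } b(e)\,b(e')\ne0 .$$
Along a cycle of length $k$ and gain $2^t$, the right-hand sides add up to $k-t>0$. So there is no negative cycle, and shortest-path distances give an integer solution $\tau$.

Replace each $e$ by $2^{\tau_e}e$. Within each row, the exponents now differ by at most one. Divide each row by the smallest absolute value of its nonzero entries. All entries then lie in $\{0,\pm1,\pm2\}$, and a basis chosen among the edge vectors gives the required coordinates.

Finally, each cone of the normal fan is now generated by a subset of $\{0,\pm1,\pm2\}^n$. This leaves finitely many fans. ∎

*Proof of Corollary 1.* Choose a nonsingular $n\times n$ row submatrix $B_I$ and compute $A=BB_I^{-1}$. Scale the rows and columns of $A$ by positive numbers so that the entries on a spanning forest of its bipartite support graph are $\pm1$. Transform the right-hand side and the objective accordingly. These operations are strongly polynomial and produce an equivalent linear program.

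Let $B'$ be the matrix from Theorem 4. Then $A$ differs from $A'=B'(B'_I)^{-1}$ only by row and column scalings. By Cramer's rule, the entries of $A'$ have encoding length $O(n\log n)$. Up to sign, each nonzero entry of our normalized matrix outside the forest is the alternating product of the entries of $A'$ along a fundamental cycle. Such a cycle has at most $2n$ entries. So all entries of the normalized matrix have encoding length $O(n^2\log n)$.

Tardos's algorithm [14] solves a linear program in polynomial space, with a number of arithmetic operations polynomial in the encoding length of the constraint matrix alone. On the normalized program it is therefore strongly polynomial. ∎
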